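# The Curvature Staircase: Sharp Over-smoothing Depth for Directed Graph Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. introduced the *Continuous Unified Ricci Curvature* (**CURC**) for directed, weighted propagation graphs and conjectured that graph transformers lower it to avoid over-smoothing. We determine how much smoothing a lower bound on CURC can force. Consider linear propagation by one irreducible row-stochastic matrix with at most $n$ vertices and CURC at least a fixed $K$. Let $T(n,K)$ be the worst-case number of layers needed to halve the range of every feature.

**Firstly**, $1/2$ is the exact threshold for fast smoothing: $T(n,K)=\Theta(\log n)$ for $1/2<K<1$, whereas $T(n,1/2)=\Theta(n)$. **Secondly**, for $0<K\le1/2$ the depth follows a *staircase* of integer powers,
$$T(n,K)=\Theta\big(n^{\lfloor\gamma\rfloor}\big),\qquad \gamma=\frac{\pi}{2\arccos(1-K)},$$
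provided $\gamma$ is not an integer. A residual connection of fixed weight flattens this staircase to $\Theta(n)$. Without a residual connection, two alternating matrices can delay smoothing arbitrarily long at any curvature bound $K<1$.

## 1 Introduction

On undirected graphs, positive Ollivier–Ricci curvature makes the random walk contract [2], and it is therefore associated with over-smoothing [3]. Attention matrices, however, are directed and weighted. To study them, Lin et al. [1] defined CURC and showed that a lower bound on it bounds a Dirichlet isoperimetric constant. They also observed that CURC decreases during training, and conjectured that this "decurve flow" alleviates over-smoothing.

It is natural to try to strengthen their bottleneck bound to a smoothing guarantee. The difficulty is that features move by the attention matrix $W$, while CURC transports mass by the average of $W$ and its time reversal. A directed triangle shows that the average can mix rapidly although $W$ never mixes. CURC does retain directional information through its edge lengths $1/W(x,y)$. This study determines what that information guarantees for linear, row-stochastic propagation.

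Firstly, we show that a fixed curvature bound $K<1$ forces logarithmic depth exactly when $K>1/2$. For reversible matrices, every $K>0$ suffices.

Secondly, we find the order of the worst-case depth for every $0<K\le 1/2$ outside a sequence of critical values tending to zero. The depth is always polynomial in $n$, with no assumption on the smallest weight. Its exponent increases by one across each critical value $1-\cos\frac{\pi}{2k}$, $k=2,3,\dots$. At the critical values themselves, our bounds differ by a factor of $n$.

Finally, we treat residual connections and the dynamic propagation of [1], in which the matrix depends on the layer. Earlier work is discussed in Appendix C.

## 2 Curvature and Smoothing Depth

**Preliminary.** A *propagation graph* is an irreducible row-stochastic matrix $W$ on a finite set $V$ with $|V|\ge2$. Softmax attention is an example. An *edge* is a pair with $W(x,y)>0$, and its *length* is $1/W(x,y)$. Let $d$ be the directed shortest-path distance and $\mathcal W$ the corresponding Wasserstein cost,
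$$\mathcal W(\nu,\nu')=\min\{\mathbb E\,d(Z,Z'):Z\sim\nu,\ Z'\sim\nu'\}.$$
Let $m$ be the stationary distribution, or Perron measure. The time reversal and the mean kernel are
$$W^*(x,y)=\frac{m(y)W(y,x)}{m(x)},\qquad \mu=\frac{W+W^*}{2},\qquad \mu_x=\mu(x,\cdot).$$

**Definition 2.1 (Minimum CURC [1]).**
$$\kappa(W)=\min_{x\ne y}\left(1-\frac{\mathcal W(\mu_x,\mu_y)}{d(x,y)}\right).$$

The $\varepsilon$-masking in [1] has no effect once $\varepsilon$ is small. That paper sets $\mu(x,x)=0$, which gives a probability kernel only in the absence of loops. We keep the diagonal. Our lower-bound examples have no loops, so the two conventions agree on them.

**Definition 2.2 (Smoothing depth).** For a stochastic matrix $P$, let
$$\tau(P)=\inf\Big\{t\ge0:\max_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm TV}\le\tfrac12\Big\}.$$
Equivalently, $\tau(P)$ is the least number of layers $h\mapsto Ph$ that halves $\max h-\min h$ for every feature $h$. For $0\le\alpha<1$, put $W_\alpha=\alpha I+(1-\alpha)W$ and
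$$T_\alpha(n,K)=\sup\{\tau(W_\alpha):|V|\le n,\ \kappa(W)\ge K\},\qquad T=T_0.$$

Throughout, $\rho=1-K$. Asymptotic statements about $T_\alpha$ hold as $n\to\infty$ with $K$ and $\alpha$ fixed.

## 3 The Curvature Staircase

This section states the main result and the four propositions behind it.

**Theorem 3.1 (Static propagation).**

1. If $1/2<K<1$, then for large $n$,
$$\frac{\log n}{\log(1/(2\rho))}-C_K\le T(n,K)\le C\left(1+\frac{\log n}{\log(1/(2\rho))}\right),$$
where $C$ is absolute and $C_K$ depends only on $K$.
2. Let $0<K\le1/2$ and $\gamma=\pi/(2\arccos\rho)$. If $\gamma$ is not an integer, then $T(n,K)=\Theta(n^{\lfloor\gamma\rfloor})$. If it is, then $T(n,K)$ is $\Omega(n^{\gamma-1})$ and $O(n^\gamma)$.
3. If $K\le0$, then $T(n,K)=\infty$.

| Curvature bound | Order of $T(n,K)$ |
|---|---|
| $1/2<K<1$ | $\log n$ |
| $0.2928\ldots<K\le1/2$ | $n$ |
| $0.1339\ldots<K<0.2928\ldots$ | $n^2$ |
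| $0.0761\ldots<K<0.1339\ldots$ | $n^3$ |
| $1-\cos\frac{\pi}{2k+2}<K<1-\cos\frac{\pi}{2k}$, $k\ge2$ | $n^k$ |

### 3.1 Curvature Limits Periodicity

The threshold $1/2$ comes from the entrywise inequality $W^t\le2^t\mu^t$, which competes with the contraction rate $\rho^t$ of $\mu^t$. The staircase comes from graphs that are almost periodic.

**Definition 3.2 (Leak).** For $p\ge2$, the *leak* of a labeling $\chi:V\to\mathbb Z_p$ is
$$\sum_{x,y:\ \chi(y)\ne\chi(x)+1}m(x)W(x,y).$$
Let $\eta(W)$ be the infimum of the leak over all $p\ge2$ and all labelings.

**Proposition 3.3 (Depth from leak).** If $\kappa(W)\ge K\in(0,1)$ and $|V|=n$, then $\tau(W)\le C_K\big(n+1/\eta(W)\big)$.

**Proposition 3.4 (Leak from curvature).** Let $k\ge1$ be an integer and $0<\rho<\cos\frac{\pi}{2k+2}$. If $\kappa(W)\ge1-\rho$ and $|V|=n$, then $\eta(W)\ge c\,n^{-k}$, where $c=c(k,\rho)>0$.

Both are proved in Appendix A. The idea of the second is that, in an almost 3-periodic graph, optimal transport sends a path of $j$ hops to a path of at least $j$ or $j\pm1$ hops, with the two signs equally likely. If the leak is much smaller than $n^{-k}$, this hop count can be followed up to $k+1$. Simple random walk killed at $0$ and reflected at $k+1$ decays at rate $\cos\frac{\pi}{2k+2}$, so lengths cannot contract faster.

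### 3.2 Slow Propagation Graphs

**Proposition 3.5 (Shifts).** Let $0\le\alpha<1$. For large $n$, we have $T_\alpha(n,1/2)\ge\lfloor n/6\rfloor-3$. If $1/2<K<1$, then $T_\alpha(n,K)\ge\log n/\log(1/(2\rho))-C_K$.

**Proposition 3.6 (Almost periodic graphs).** Let $k\ge1$ be an integer and $\cos\frac{\pi}{2k+2}<\rho<1$. Then $T(n,1-\rho)=\Omega(n^{k+1})$.

Both are proved in Appendix B. In the first example, each block of vertices attends almost entirely to the preceding block. In the second, shortcuts raise the curvature of a directed triangle. They start at vertices of Perron measure $O(n^{-k})$, so the walk rarely uses them.

*Proof of Theorem 3.1.* Part 1 follows from Proposition 3.5 and Appendix A.2. In part 2, the condition $\rho<\cos\frac{\pi}{2k+2}$ is equivalent to $\gamma<k+1$, so Propositions 3.3 and 3.4 give $O(n^{\lfloor\gamma\rfloor})$. For the lower bound, let $j$ be the largest integer strictly below $\gamma$. Use Proposition 3.5 if $j=1$, and Proposition 3.6 with $k=j-1$ otherwise. For part 3, the matrix exchanging two vertices has $\kappa=0$ and $\tau=\infty$. ∎

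## 4 Residual and Dynamic Propagation

A residual connection removes periodicity, but the threshold at $1/2$ remains.

**Theorem 4.1 (Residual propagation).** Fix $0<\alpha<1$. Then $T_\alpha(n,K)=\Theta(\log n)$ for $1/2<K<1$, and $T_\alpha(n,K)=\Theta(n)$ for $0<K\le1/2$.

When the matrix changes between layers and there is no residual connection, the guarantee disappears.

**Theorem 4.2 (Dynamic propagation).** For every $K<1$ there is an $n$ with the following property. For every $t\ge1$, there are propagation graphs $W,W'$ on the same $n$ vertices, each with CURC greater than $K$, such that the product $WW'WW'\cdots$ of $t$ factors has two rows at total variation distance at least $0.9$.

Theorem 4.1 follows from Proposition 3.5 and Appendix A.2. Theorem 4.2 is proved in Appendix B.2.

**Remark 4.3 (Softmax examples).** The quantities $m$, $d$ and $\kappa$ are continuous on irreducible stochastic matrices. The examples of Appendix B satisfy their curvature and total variation bounds strictly. They can therefore be perturbed to have all off-diagonal weights positive, as for softmax attention with a masked diagonal.

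## 5 Conclusion and Future Work

For static, row-stochastic linear propagation, a fixed positive lower bound on CURC always forces smoothing at polynomial depth. It forces logarithmic depth only above $1/2$. These are worst-case statements, and they do not decide why trained networks decurve. The order of $T(n,K)$ at the critical values $K=1-\cos\frac{\pi}{2k}$ remains open.

## Appendix A Detailed Proofs of the Upper Bounds

Here $|V|=n$ and $\kappa(W)\ge K\in(0,1)$. Functions on $V$ belong to complex $L^2(m)$, in which $W^*$ is the adjoint of $W$. We write $(X_t)$ for the stationary $W$-walk, and also use $\|\cdot\|$ for the $L^2$ norm of a random variable.

### A.1 Spectral estimates

**Lemma A.1 (Mean kernel).** If $\mathbb Ef=0$, then $\|\mu f\|\le\rho\|f\|$. Consequently, for every $f$,
$$\tfrac12\|f(X_1)-f(X_0)\|^2=\operatorname{Re}\langle(I-W)f,f\rangle\ge K\operatorname{Var}f.\tag{1}$$
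Moreover, for every $x$ and $t$,
$$\|\mu^t(x,\cdot)-m\|_{\rm TV}\le2n^2\rho^t/K.\tag{2}$$

*Proof.* Compose optimal couplings as in [2]. Since $d\ge1$ off the diagonal,
$$\|\mu^t(x,\cdot)-\mu^t(y,\cdot)\|_{\rm TV}\le\rho^td(x,y).$$
Thus every nonconstant eigenfunction of the self-adjoint operator $\mu$ has an eigenvalue of modulus at most $\rho$. This proves the first claim and (1).

Apply (1) to the indicator of a nonempty set $A$ with $m(A)\le1/2$. Some $x\in A$ has $W(x,A^c)\ge K/2$, so some edge leaving $A$ has length at most $2n/K$. Edges of at most this length therefore connect $V$ when directions are ignored. Sum the displayed bound along such a path and average over $y\sim m$ to obtain (2). ∎

If $W$ is reversible, then $W=\mu$, and (2) gives logarithmic depth for every $K>0$.

**Lemma A.2 (Rounding).** Let $w=\max\{|\langle Wf,f\rangle|:\mathbb Ef=0,\ \|f\|=1\}$. Then $\eta(W)\le C_K(1-w)$.

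*Proof.* Put $\delta=1-w$. Implicit constants depend only on $K$. Since $\eta(W)\le1$, we may assume that $\delta$ is small in terms of $K$. For a maximizer $f$ and a suitable $|z|=1$,
$$\|f(X_1)-zf(X_0)\|^2=2\delta.$$
Applying (1) to $f$ gives $|z-1|\ge\sqrt{2K}-\sqrt{2\delta}\ge\sqrt K$. Applying it to $|f|$ gives $\operatorname{Var}|f|\le\delta/K$.

Let $u=f/|f|$, with $u=1$ where $f=0$. Then $\|u-f\|^2=2(1-\mathbb E|f|)\le2\operatorname{Var}|f|$. Hence
$$\|u(X_1)-zu(X_0)\|=O(\sqrt\delta).$$

By the pigeonhole principle, there is a positive integer $p=O(1)$ with $|z^p-1|\le\sqrt K/2$. Write $u^p=b+v$, where $b$ is constant and $\mathbb Ev=0$. The variable $u^p(X_1)-z^pu^p(X_0)$ has norm $O(\sqrt\delta)$. Its mean is $(1-z^p)b$. By (1), its centered part has norm at least $(\sqrt{2K}-\sqrt K/2)\|v\|$. Therefore
$$\|v\|=O(\sqrt\delta),\qquad |b|=1-O(\sqrt\delta),\qquad |z^p-1|=O(\sqrt\delta).$$
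Multiply $u$ by a unit constant so that $b>0$. Then $\|u^p-1\|=O(\sqrt\delta)$.

Every unit complex number $y$ is within $|y^p-1|$ of a $p$-th root of unity. Round $u$ and $z$ to nearest such roots $\tilde u$ and $\zeta$. Then $\zeta\ne1$ and $\|\tilde u(X_1)-\zeta\tilde u(X_0)\|^2=O(\delta)$. Distinct roots are at least $4/p$ apart, so
$$\mathbb P\big(\tilde u(X_1)\ne\zeta\tilde u(X_0)\big)=O(\delta).$$
Choose a representative of each coset of $\langle\zeta\rangle$, and write $\tilde u(x)$ as its representative times $\zeta^{\chi(x)}$. The labeling $\chi$, taken modulo the order of $\zeta$, has leak $O(\delta)$. ∎

**Lemma A.3 (Warm start).** Suppose a probability measure $\nu$ has density $f$ with respect to $m$, and $\|f\|\le M$. Then $\|\nu W^t-m\|_{\rm TV}\le1/16$ whenever $t\ge C_K(\log M+1/\eta(W))$.

*Proof.* The density of $\nu W^t$ is $f_t=(W^*)^tf\ge0$. Put $r=1-K/2$ and $g=\sum_{s=0}^tr^{-s}f_s$. Pointwise, $W^*g\ge r(g-f)$. Lemma A.1 gives
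$$r\|g\|^2-M\|g\|\le\langle W^*g,g\rangle=\langle\mu g,g\rangle\le\rho\|g\|^2+K(\mathbb Eg)^2.$$
Since $\mathbb Eg\le\|g\|$, it follows that $\|g\|\le2M/K+2\mathbb Eg$. Now $\mathbb Eg\le2r^{-t}/K$ and $f_t\le r^tg$, so
$$\|f_t\|\le(2r^tM+4)/K.$$
This is at most $6/K$ at $t_1=\lceil(2/K)\log M\rceil$.

Berger's power inequality [9] implies that $\|A^s\|\le2w(A)^s$ for every operator $A$ on a complex Hilbert space, where $w(A)=\sup_{\|h\|=1}|\langle Ah,h\rangle|$. Apply it to $W^*$ on the mean-zero functions. It gives $\|f_{t_1+s}-1\|\le12w^s/K$, and Lemma A.2 finishes the proof. ∎

### A.2 Bounds on the depth

*Proof of Proposition 3.3.* Let $S=\{x:m(x)<1/(2n)\}$, so that $m(S)\le1/2$. A function supported on $S$ has $\operatorname{Var}f\ge\|f\|^2/2$. By (1), the Green operator $G=(I-W|_{S\times S})^{-1}$ has norm at most $2/K$. The strong Markov property gives $G(x,y)\le G(y,y)\le2/K$. The expected exit time from $S$ is therefore at most $2n/K$.

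With probability at least $15/16$, the walk reaches $V\setminus S$ within $32n/K$ steps. From the vertex reached, Lemma A.3 applies with $M=\sqrt{2n}$. After $C_K(n+1/\eta(W))$ steps, every row is thus within $1/8$ of $m$. ∎

*Proof of the upper bound in Theorem 3.1(1).* Let $\rho<1/2$. Given a labeling $\chi$ modulo $p$ with leak $\eta$, choose a $p$-th root of unity $\zeta$ with $\operatorname{Re}\zeta\le-1/2$. For $f=\zeta^\chi$,
$$-\rho\le\langle\mu f,f\rangle\le-\tfrac12(1-\eta)+\eta.$$
Thus $\eta(W)\ge(1-2\rho)/3$.

Let $t_0=\lceil\log(64n^2)/\log(1/(2\rho))\rceil$. By (2) and $W\le2\mu$,
$$\sum_y\big(W^{t_0}(x,y)-2^{t_0}m(y)\big)_+\le4n^2(2\rho)^{t_0}\le\tfrac1{16}.$$
Each row of $W^{t_0}$ is therefore within $1/16$ of a probability measure with density at most $2^{t_0+1}$. Lemma A.3, with its constant for $K=1/2$, gives
$$\tau(W)\le C\left(t_0+\frac1{1-2\rho}\right).$$
Finally, $1/(1-2\rho)\le1+1/\log(1/(2\rho))$. ∎

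*Proof of the upper bounds in Theorem 4.1.* For mean-zero $f$, expanding the square and using Lemma A.1 gives
$$\|W_\alpha^*f\|^2\le\big(1-2\alpha(1-\alpha)K\big)\|f\|^2.$$
The $W_\alpha$-walk leaves the set $S$ above in expected time at most $2n/((1-\alpha)K)$. It then mixes in $O(\log n)$ further steps. Thus $\tau(W_\alpha)=O(n)$.

Also, $W_\alpha^t$ is the average of $W^s$ over $s\sim\operatorname{Bin}(t,1-\alpha)$. Rows of $W^s$ are within $1/4$ of each other for $s\ge2\tau(W)$. Hence $\tau(W_\alpha)=O(\tau(W))$, which is $O(\log n)$ when $K>1/2$. ∎

### A.3 Proof of Proposition 3.4

Let $\theta=\pi/(2k+2)$. Choose $t\ge1$ with $(\cos\theta)^t\sin\theta\ge5\rho^t$, and put
$$\varepsilon=\rho^t,\qquad a=\frac{\varepsilon}{t(k+4)}.$$
These depend only on $k$ and $\rho$. Fix a labeling $\chi:V\to\mathbb Z_p$ with leak $\eta$.

**Step 1: Safe vertices.** A *signed step* from $x$ draws a fair sign $\xi$. It then draws $Z$ from $W(x,\cdot)$ if $\xi=1$, and from $W^*(x,\cdot)$ if $\xi=-1$. Thus $Z\sim\mu_x$. The step *errs* if $\chi(Z)\ne\chi(x)+\xi$. Averaged over $x\sim m$, its error probability is $\eta$. Call a vertex $x$

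- *good* if its error probability is at most $a$;
- *very good* if it is good and $\mu_x$ gives mass at least $1-a$ to good vertices;
- *safe* if every walk from $x$ with at most $k$ edges, each of weight at least $a/n$, visits only very good vertices and increases $\chi$ by one along each edge.

By Markov's inequality, the vertices that are not very good have measure at most $2\eta/a^2$. From an unsafe vertex, the $W$-walk follows an offending walk with probability at least $(a/n)^k$. Stationarity gives
$$m(\text{unsafe})\le(n/a)^k\big(k+2(k+1)/a^2\big)\eta.\tag{3}$$
It suffices to bound the left side below by a positive constant.

**Step 2: Transporting a chain.** For $1\le j\le k+1$, a *$j$-chain* is a sequence $x_0,\dots,x_j$ of good vertices with $\chi(x_i)=\chi(x_0)+i$, in which each $x_i$ with $i\le k$ is very good. Its length is $\sum_i d(x_{i-1},x_i)$.

Given a $j$-chain, glue optimal couplings of the consecutive measures $\mu_{x_i}$ to obtain $Z_0,\dots,Z_j$. Conditionally on $Z_i$, draw $\xi_i$ so that $(\xi_i,Z_i)$ is a signed step from $x_i$. Join consecutive $Z_i$ by shortest paths to form a walk $\Gamma$. Its expected length is at most $\rho$ times the length of the chain. Define
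$$j'=\begin{cases}k,&j=k+1,\\ j+(\xi_0-\xi_j)/2,&j\le k,\ p=3,\\ j,&j\le k,\ p\ne3.\end{cases}$$
Both signs are fair, so $\xi_0-\xi_j$ is symmetric regardless of their dependence. Also $\sin k\theta=\cos\theta$ and $\sin(k+1)\theta=1$. In all three cases,
$$\mathbb E\sin(j'\theta)\ge\cos\theta\,\sin(j\theta).\tag{4}$$

We say that the transport *fails* if one of the following occurs:

- (F1) one of the signed steps errs;
- (F2) $j\le k$ and $Z_j$ is not good;
- (F3) $\Gamma$ has length greater than $n/a$;
- (F4) $Z_0$ is unsafe.

*Claim.* If the transport does not fail and $j'\ge1$, there is a $j'$-chain starting at $Z_0$ that is no longer than $\Gamma$.

To prove this, let $r_i\in\{0,\dots,p-1\}$ be the residue of
$$\chi(Z_i)-\chi(Z_{i-1})=1+\xi_i-\xi_{i-1}.$$
The right side is $-1$, $1$ or $3$. If $p\ne3$, then $r_i\ge1$. If $p=3$, then $r_i=1-(\xi_i-\xi_{i-1})/2$. In every case $\sum_ir_i\ge j'$.

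All edges of $\Gamma$ have weight at least $a/n$, so the safety of $Z_0$ applies to its first $k$ edges. If $\Gamma$ has fewer than $k$ edges, each increases $\chi$ by one, and its $i$-th piece has at least $r_i$ edges. Hence $\Gamma$ always has at least $\min(k,j')$ edges.

If $j'\le k$, the first $j'+1$ vertices of $\Gamma$ form the required chain. Otherwise $p=3$, $j=k$ and $\sum_ir_i=k+1$. Take the first $k+1$ vertices of $\Gamma$ followed by its endpoint $Z_k$, which is good and has label $\chi(Z_0)+k+1$. This proves the claim.

**Step 3: Iteration.** Let $F(x)=1/\max_yW(x,y)\in[1,n]$. Every chain starting at $x$ has length at least $F(x)$. Choose $q\in[1,n]$ and $g:V\to[0,1]$ with
$$\mathbb Eg=\varepsilon,\qquad g=1\text{ on }\{F<q\},\qquad g=0\text{ on }\{F>q\}.$$

Draw $Y_0$ from $gm/\varepsilon$. If $Y_0$ is unsafe, declare a failure. Otherwise its heaviest outgoing edge is a 1-chain of length at most $q$. Apply Step 2 up to $t$ times, stopping at a failure or when $j'=0$. Let $Y_s$ be the vertex $Z_0$ of the $s$-th transport, and continue with fresh $\mu$-steps after stopping. Then $(Y_s)$ is a $\mu$-walk, and each $Y_s$ has density at most $1/\varepsilon$.

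Count lengths as zero after stopping. The walk produced by the $s$-th transport then has expected length at most $\rho^sq\le n$. At each transport, (F1), (F2) and (F3) have probabilities at most $(k+2)a$, $a$ and $a$, respectively. Therefore
$$\mathbb P(\text{failure})\le\varepsilon+(t+1)\,m(\text{unsafe})/\varepsilon.\tag{5}$$

Let $A$ be the event that a chain remains after $t$ transports. The weight $\sin(j\theta)$ lies in $[0,1]$ and vanishes at $j=0$. Iterating (4), and losing at most $1$ upon failure, gives
$$\mathbb P(A)\ge(\cos\theta)^t\sin\theta-\mathbb P(\text{failure})\ge5\varepsilon-\mathbb P(\text{failure}).$$

On the other hand, Lemma A.1 gives
$$\mathbb P(F(Y_t)<q)\le\langle\mu^tg,g\rangle/\varepsilon\le\varepsilon+\rho^t=2\varepsilon.$$
The expected length of the final chain is thus at least $q(\mathbb P(A)-2\varepsilon)$. It is also at most $\rho^tq=\varepsilon q$. Hence $\mathbb P(A)\le3\varepsilon$, and $\mathbb P(\text{failure})\ge2\varepsilon$.

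By (5), $m(\text{unsafe})\ge\varepsilon^2/(t+1)$. Now (3) gives $\eta\ge c\,n^{-k}$, with $c$ independent of $p$ and $\chi$. ∎

## Appendix B Detailed Proofs of the Lower Bounds

Call $\mathcal W(\mu_x,\mu_y)$ the *cost* of the edge $(x,y)$. By the triangle inequality, $\kappa(W)>1-\rho$ provided every edge that is itself a shortest path costs less than $\rho$ times its length.

### B.1 Blocks and shifts

Let $P$ be an irreducible stochastic matrix with stationary distribution $\pi$ and mean kernel $\nu=(P+P^*)/2$. Replace each state $i$ by a block of $N_i\ge2$ vertices. For distinct vertices $x$ in block $i$ and $y$ in block $j$, put
$$W(x,y)=\begin{cases}P(i,j)/N_j,&i\ne j,\\ P(i,i)/(N_i-1),&i=j,\end{cases}\qquad W(x,x)=0.$$
Let $\overline{\mathcal W}$ be the transport cost on the states of $P$ for the edge lengths $N_j/P(i,j)$.

**Lemma B.1 (Blocks).** For $x$ in block $i$ and $y$ in block $j$,
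$$\mathcal W(\mu_x,\mu_y)\le\overline{\mathcal W}(\nu_i,\nu_j)+\mathbf 1_{P(i,i)>0}+\mathbf 1_{P(j,j)>0}.$$

*Proof.* The Perron measure is $\pi(i)/N_i$ on block $i$. Spread $\nu_i$ uniformly within blocks to get $\hat\nu_i$. Transport plans lift, so $\mathcal W(\hat\nu_i,\hat\nu_j)\le\overline{\mathcal W}(\nu_i,\nu_j)$. If $P(i,i)=0$, then $\mu_x=\hat\nu_i$. Otherwise either measure is obtained from the other by moving mass $P(i,i)/N_i$ over edges of length $(N_i-1)/P(i,i)$. This costs less than $1$. ∎

*Proof of Proposition 3.5.* Let $0<\rho\le1/2$ and $h\ge3$. Choose sizes $N_0,\dots,N_h$ with sum at most $n$ and
$$N_0>1+2/\rho,\qquad N_i\ge N_{i-1}/(2\rho),\qquad N_{h-1}\ge N_{h-2}/\rho.\tag{6}$$
Put $\sigma=1/(2n)$ and $s_i=(1-\sigma)(i+1)\varepsilon$. We let $\varepsilon\to0$ with everything else fixed. On $\{0,\dots,h\}$, define
$$\begin{aligned}P(i,i+1)&=\varepsilon^3\quad(0\le i<h),&\qquad P(0,j)&=j!\,\varepsilon^{j+2}\quad(2\le j\le h),\\ P(i,0)&=\sigma\quad(2\le i\le h),&\qquad P(h,h)&=s_h.\end{aligned}$$
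The remaining mass of row $i$ goes to $\max(i-1,0)$. Let $W$ be the block version of $P$.

**The mean kernel.** Flow balance across the cut between $j-1$ and $j$ gives
$$\pi(j)P(j,j-1)\le\pi(j-1)\varepsilon^3+O(\varepsilon^{j+2}).$$
By induction, $\pi(j)=O(\varepsilon^{j+2})$ for $j\ge1$. The balance equation at $j$ then gives $\pi(j)=j!\,\varepsilon^{j+2}(1+O(\varepsilon))$. For $i\ge1$, it follows that $P^*(i,\cdot)$ has mass $s_i+O(\varepsilon^2)$ at $\min(i+1,h)$, mass $O(\varepsilon^2)$ at $i-1$ when $i\ge2$, and its remaining mass at $0$.

For $1\le i,j\le h$, let $\Delta_i(j)=\nu_i(\{j,\dots,h\})-\nu_{i-1}(\{j,\dots,h\})$. We claim that
$$\Delta_i(j)=\tfrac{1-\sigma}{2}\mathbf 1_{j=i-1}+O(\varepsilon),\qquad\Delta_i(j)\ge-O(\varepsilon^4).\tag{7}$$
The first statement follows from the descriptions of $P$ and $P^*$. For $i=1$, the second follows from $\nu_0(\{2,\dots,h\})=O(\varepsilon^4)$ and $\Delta_1(1)=s_1/2+O(\varepsilon^2)$. For $i\ge2$, we have $\Delta_i(j)\ge(s_i-s_{i-1})/2-O(\varepsilon^2)>0$ when $j\le i$, and $\nu_{i-1}$ has no mass above $i$.

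**The curvature.** The edges $j\to j-1$ and $j-1\to j$ have lengths $\ell_j^\downarrow=N_{j-1}/P(j,j-1)$ and $\ell_j^\uparrow=N_j\varepsilon^{-3}$. For $j\ge2$, the direct edges $j\to0$ and $0\to j$ have lengths $2nN_0$ and $\Omega(\varepsilon^{-4})$, so they are not shortest paths.

Transport along the line moves mass $|\Delta_i(j)|$ across the $j$-th cut. Only blocks $0$ and $h$ come from states with loops. Lemma B.1 and (7) therefore give the following bounds.

| Edge | Cost at most | Length at least |
|---|---|---|
| Within a block | $2$ | $N_0-1$ |
| $1\to0$ | $1+O(\varepsilon)$ | $N_0$ |
| $i\to i-1$, $2\le i<h$ | $N_{i-2}/2+O(\varepsilon)$ | $N_{i-1}/(1-\sigma)$ |
| $h\to h-1$ | $N_{h-2}/2+1+O(\varepsilon)$ | $N_{h-1}$ |
| $i-1\to i$ | $\varepsilon^{-3}\big((1-\sigma)N_{i-1}/2+O(\varepsilon)\big)$ | $\varepsilon^{-3}N_i$ |

By (6), every ratio is less than $\rho$ for small $\varepsilon$. Thus $\kappa(W)>K$.

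**The depth.** Run the $W_\alpha$-walk for $h-1$ steps. From block $h$, it avoids block $0$ with probability at least $1-h\sigma\ge11/12$, because every $N_i\ge6$. From block $0$, it stays there with probability $1-o(1)$. Hence $\tau(W_\alpha)\ge h$.

For $\rho=1/2$, take all sizes equal to $6$ except $N_{h-1}=N_h=12$. This uses $6h+18$ vertices. For $\rho<1/2$, the least sizes satisfying (6) have sum $O_K((2\rho)^{-h})$. Both claims follow. ∎

### B.2 Proof of Theorem 4.2

On $\{0,1\}\times\{\pm1\}$, let $\pi(0,s)=(1-\varepsilon)/2$ and $\pi(1,s)=\varepsilon/2$. Define
$$P\big((i,s),(j,s')\big)=\pi(j,s')\big(1+(i-j)ss'\big).$$
This matrix is stochastic and irreducible, with stationary distribution $\pi$. The term $(i-j)ss'$ is antisymmetric, so every row of its mean kernel equals $\pi$.

Use blocks of a common size $N>1+2/\rho$ to obtain $W$. By Lemma B.1, every edge costs at most $2$, and every edge has length at least $N-1$. Thus $\kappa(W)>K$. Obtain $W'$ by exchanging the values $0$ and $1$ of the first coordinate.

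Now $W$ sends block $(1,s)$ to block $(0,s)$ with probability $1-\varepsilon$, and $W'$ sends it back with the same probability. The alternating walk from block $(1,s)$ keeps its sign for $t$ steps with probability at least $1-t\varepsilon$. Take $\varepsilon<1/(20t)$. ∎

### B.3 Proof of Proposition 3.6

Put $\theta=\pi/(2k+2)$ and fix $\rho'\in(\cos\theta,\rho)$. We first build a finite metric graph with a contracting transport rule. We then realize it as a propagation graph.

**Step 1: A substitution rule.** A word in $\{+,-\}$ describes a walk on $\mathbb Z_3$. We use the words $\mathsf u_j=+^j$ for $0\le j\le k+2$, and $\mathsf v=+^k-$.

A *leader* starts at $c\in\mathbb Z_3$, with followers $A$ at $c-1$ and $B$ at $c+1$. All three first perform a common prefix. They then perform the simultaneous moves below, where $\circ$ means staying still and $++$ means two steps during one step of the leader.

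| Leader's word $\mathsf w$ | Prefix | Leader | $A$ | $B$ | Followers' words $\mathsf w_A,\mathsf w_B$ |
|---|---|---|---|---|---|
| $\mathsf u_j$, $1\le j\le k$ | $+^{j-1}$ | $+$ | $\circ$ | $++$ | $\mathsf u_{j-1},\ \mathsf u_{j+1}$ |
| $\mathsf u_{k+1}$ | $+^k$ | $+$ | $\circ$ | $-$ | $\mathsf u_k,\ \mathsf v$ |
| $\mathsf v$ | $+^{k-1}$ | $+,\ -$ | $\circ,\ \circ$ | $++,\ +$ | $\mathsf u_{k-1},\ \mathsf u_{k+2}$ |
| $\mathsf u_{k+2}$ | $+^k$ | $+,\ +$ | $\circ,\ -$ | $-,\ \circ$ | $\mathsf v,\ \mathsf v$ |

After every move, the followers occupy the two residues other than the leader's. Define
$$\psi(\mathsf u_j)=\sin j\theta\quad(0\le j\le k+1),\qquad\psi(\mathsf v)=\cos\theta,\qquad\psi(\mathsf u_{k+2})=1.$$
Since $\sin k\theta=\cos\theta$ and $\sin(k-1)\theta=\cos2\theta$, every row satisfies
$$\psi(\mathsf w_A)+\psi(\mathsf w_B)=2\cos\theta\;\psi(\mathsf w).\tag{8}$$

**Step 2: The skeleton.** Start with three *core* vertices, identified with $\mathbb Z_3$. The paths of *generation* $0$ are the above walks on the core. Give each of their $+$ steps length $1$ and each $-$ step length $2$.

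For each generation $g=1,\dots,L$, each nonempty word $\mathsf w$ and each starting core vertex, add a path spelling $\mathsf w$. Its interior vertices are new, and it ends at the appropriate core vertex. Label each vertex by its residue $\chi$.

As a leader traverses this path, let its followers traverse the generation-$(g-1)$ paths for $\mathsf w_A$ and $\mathsf w_B$. The empty word gives a trivial path. Define the length of a leader's step as the total length of the followers' simultaneous moves, divided by $2\rho'$. It is positive, since at least one follower moves.

By (8) and induction, a generation-$g$ path for $\mathsf w$ has total length at most $C_k\psi(\mathsf w)(\cos\theta/\rho')^g$. Fix $L\ge1$ so that the generation-$L$ paths for $\mathsf u_1$ have length at most $1$.

The *skeleton* consists of the steps of generations $1,\dots,L$. Among parallel edges keep the shortest, with length $\ell(x,y)$. The skeleton is strongly connected. Let $D$ be its path distance and $\mathcal W_D$ its transport cost. By the choice of $L$, we have $D(c,c+1)\le1$ and $D(c,c-1)\le2$ on the core. Thus every step of generation $0$ can also be made in the skeleton within its assigned length.

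For an interior vertex $x$, let $x^+$ and $x^-$ be the positions of its followers, named so that $\chi(x^\pm)=\chi(x)\pm1$. On the core, put $c^\pm=c\pm1$. This agrees with the followers' positions at both ends of every path. Let $\nu_x=\frac12(\delta_{x^+}+\delta_{x^-})$. Moving mass $1/2$ with each follower proves
$$\mathcal W_D(\nu_x,\nu_y)\le\rho'D(x,y)\tag{9}$$
on edges that are shortest paths, and hence for all pairs. Rescale all lengths so that $D\le1/2$.

Let $\operatorname{gen}(x)$ be the generation of $x$. If $x$ is the $i$-th interior vertex of its path, define its *level* by $\operatorname{lev}(x)=\min(i,k)$. Both are zero on the core. The table gives three facts.

- For $x$ outside the core, $\operatorname{gen}(x^\pm)<\operatorname{gen}(x)$ and $\operatorname{lev}(x^\pm)\le\operatorname{lev}(x)$. Indeed, a follower has made more steps than an interior leader only at position $k$ of $\mathsf v$, where the level is already $k$.
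- A skeleton edge raises the level by at most one.
- A skeleton edge increases $\chi$ by one unless it is the last step of a path for $\mathsf v$. Such a step starts at level $k$.

**Step 3: A stationary flow.** In Steps 3 and 4, implicit constants depend only on the skeleton. Let $\varepsilon$ be small and let $N\ge\varepsilon^{-L-1}$ be an integer. Put
$$\beta=\varepsilon^{-L-1}/N\le1,\qquad\varphi(x)=\varepsilon^{\operatorname{gen}(x)}\beta^{\operatorname{lev}(x)}.$$
The first two facts give, for $x$ outside the core and for skeleton edges $(x,y)$ respectively,
$$\varphi(x)\le\varepsilon\varphi(x^\pm),\qquad\varphi(x)/N\le\varepsilon\min\{\varphi(x),\varphi(y)\}.\tag{10}$$

Repeatedly applying either $x\mapsto x^+$ or $x\mapsto x^-$ leads to the core. In the walks below, stop each tail at its first core vertex, and close the walk with at most two core steps $c\to c+1$. Superpose the following closed walks:

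- the core triangle, with weight $1$;
- for each $x$ outside the core, the walk $\cdots\to x^{--}\to x^-\to x\to x^+\to x^{++}\to\cdots$, with weight $\varphi(x)$;
- for each skeleton edge $(x,y)$, the walk $\cdots\to x^-\to x\to y\to y^+\to\cdots$, with weight $2\varphi(x)/(N\ell(x,y))$.

Each vertex $x$ has its own walk of weight $\varphi(x)$, which is the triangle if $x$ is in the core. This walk visits $x$ once, through $x^-\to x\to x^+$. By (10), every other walk through $x$ has weight $O(\varepsilon\varphi(x))$. The total flow through $x$ is therefore $\varphi(x)(1+O(\varepsilon))$.

Normalize the outgoing flows to obtain a stochastic matrix $P$. Its stationary distribution $\pi$ is proportional to the total flow through each vertex. Hence
$$P(x,x^+)=1-O(\varepsilon),\qquad P^*(x,x^-)=1-O(\varepsilon).\tag{11}$$
Put $s(x,y)=1/(N\ell(x,y))$ on skeleton edges and $s=0$ elsewhere. For small $\varepsilon$, the third family of walks ensures $P\ge s$. By (10),
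$$\pi(x)s(x,y)=O(\varepsilon)\min\{\pi(x),\pi(y)\}.\tag{12}$$

**Step 4: The propagation graph.** Take $N$ copies of the skeleton and define
$$W\big((x,i),(y,j)\big)=\begin{cases}s(x,y),&i=j,\\[2pt] \dfrac{P(x,y)-s(x,y)}{N-1},&i\ne j.\end{cases}$$
This matrix is stochastic, loop-free and irreducible. Its Perron measure is $\pi\otimes U$, where $U$ is uniform on the copies. By (11), (12) and $1/N\le\varepsilon$,
$$\|\mu_{(x,i)}-\nu_x\otimes U\|_{\rm TV}=O(\varepsilon).$$

Edges within a copy have length $N\ell(x,y)$. Any two copies are joined by a core edge of length at most $2N$. The diameter is therefore at most $3N$. Applying (9) in each copy gives
$$\mathcal W(\mu_{(x,i)},\mu_{(y,j)})\le\rho'ND(x,y)+O(\varepsilon N).$$

Edges between copies have length at least $N-1\ge N/2$. Thus every edge from a copy of $x$ to a copy of $y$ has length at least $ND(x,y)$, and also at least a fixed positive multiple of $N$. Its ratio of cost to length is at most $\rho'+O(\varepsilon)$. Fix $\varepsilon$ small enough that this is below $\rho$ and each core vertex has $\pi$-measure at least $1/4$. Then $\kappa(W)>1-\rho$ for every $N\ge\varepsilon^{-L-1}$.

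**Step 5: The depth.** Constants may now depend on $\varepsilon$. By the third fact in Step 2, the only flow that does not increase $\chi$ by one lies on skeleton edges starting at level $k$. It comes from the third family of walks. The leak of $\chi$ is therefore
$$O(\beta^k/N)=O(N^{-k-1}).$$

For $t=\lfloor cN^{k+1}\rfloor$ with $c>0$ small, the stationary walk uses such an edge within $t$ steps with probability at most $1/40$. Hence there are copies of the core vertices $0$ and $1$ from each of which this probability is at most $1/10$. The corresponding rows of $W^t$ give mass at least $9/10$ to the disjoint classes $\chi=t$ and $\chi=t+1$. Their total variation distance is at least $4/5$, so $\tau(W)>t$. The graph has $O(N)$ vertices, and every sufficiently large $N$ is allowed. ∎

## Appendix C Related Works

**Directed curvature.** CURC [1] combines reciprocal edge lengths with the mean kernel used by Ozawa, Sakurai and Yamada [4]. The spectral and isoperimetric bounds of [1, 4] and the heat-flow contraction of [5] concern this reversible kernel. Münch and Salez [6] bound the mixing time of lazy directed chains, with the curvature assumption placed on the chain itself. We know of no earlier bound on the discrete-time depth of $W$ in terms of only its size and CURC.

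**Non-reversible mixing.** Fill [7] controls continuous-time and lazy chains through the mean kernel. Jerison [8] bounds mixing in terms of the number of states and the absolute spectral gap. Together with the spectral gap from [2], their results already imply the linear upper bound in Theorem 4.1. They do not give Theorem 3.1, since the gap of $\mu$ need not control periodicity of $W$. Lemma A.2 is a quantitative form of the classical Perron–Frobenius argument for unimodular eigenvalues, and related rounding appears in magnetic Cheeger inequalities [11]. The shift in Appendix B.1 is modeled on the reversed winning streak [10], altered to control its curvature.

**Over-smoothing.** Nguyen et al. [3] relate over-smoothing to Ollivier–Ricci curvature on undirected graphs, and Caich and Abbahaddou [13] relate it to entropic curvature. Wu et al. [12] prove exponential over-smoothing for attention-based networks on a fixed graph, under assumptions that keep the attention weights bounded below. The bounds here are uniform over all row-stochastic weights with the given size and curvature.
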